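# MIXING OF PRODUCT MARKOV CHAINS BY A ONE-STEP CONTRACTION

Claude

*Autonomous unpublished manuscript*

2020 *Mathematics Subject Classification.* 60J10.

*Key words and phrases.* Product Markov chain, mixing time, visiting scheme, adapted norm.

**Abstract.** We give a short, self-contained proof of Mathé's bounds for the mixing time of a product of finite ergodic Markov chains in which one randomly chosen component moves at each step. To each component we attach a convex functional that shrinks when this component moves and does not grow when another one does. The bounds for a fixed and for an optimized visiting scheme both follow, with smaller constants. No counting of visits and no tail estimate is needed.

## 1. Introduction, Background

Let $P_1,\dots,P_d$ be ergodic transition matrices on finite sets $X_1,\dots,X_d$, with invariant distributions $\pi_1,\dots,\pi_d$. Put $X:=\prod_j X_j$ and $\Pi:=\prod_j\pi_j$. For a matrix $A_j$ on $X_j$ we write

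$$\tilde A_j:=I\otimes\dots\otimes A_j\otimes\dots\otimes I$$

for the matrix on $X$ that acts as $A_j$ on the $j$-th coordinate and leaves the others fixed. A *visiting scheme* is a probability vector $\rho=(\rho_1,\dots,\rho_d)$. It determines the product chain

$$P_\rho:=\sum_{j=1}^d\rho_j\tilde P_j ,$$

which leaves $\Pi$ invariant. We want to know how fast this chain approaches $\Pi$.

For a signed measure $\lambda$ on a finite set let $\|\lambda\|:=\frac12\sum_x|\lambda(x)|$. For a transition matrix $P$ with invariant distribution $\pi$ put

$$d_k(P):=\max_\mu\|\mu P^k-\pi\|,\qquad K(P):=\min\Big\{k\ge1:\ d_k(P)\le\frac1{2\mathrm e}\Big\},$$

where $\mu$ runs over all initial distributions. We abbreviate $K_j:=K(P_j)$. Logarithms are natural.

The main theorem of Mathé [4, Theorem 1] states that

$$K(P_\rho)\le 8\Big(\max_j\frac{K_j}{\rho_j}\Big)\big(1+\lfloor1+\log d\rfloor\big).\tag{1}$$

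A companion result [4, Theorem 2] replaces $\log d$ by an entropy when $\rho$ is chosen suitably. We prove these results in Sections 3 and 4.

The proof in [4] compares $P_\rho$ with an auxiliary chain through a multinomial expansion. It then uses a coupon collector estimate, Okamoto's binomial tail bound and the near submultiplicativity of $d_k$. The closest later result known to us is that of Bhakta, Miracle, Randall and Streib [1, Theorem 7.1]. Under a side condition on the component mixing times, they obtain $\tau(\varepsilon)\le\max_j\frac{2}{\rho_j}\tau_j(\frac{\varepsilon}{2d})$, where $\tau$ and $\tau_j$ are the times needed to reach a given accuracy. Their argument also controls the number of visits to each component by a tail bound, and submultiplicativity is still needed to pass from $\tau_j(\frac\varepsilon{2d})$ to $K_j$. In continuous time the semigroup factorizes, see Chen and Kumagai [2] and [3, Sect. 20.4], but $P_\rho^k$ in general does not.

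We examine a single step of $P_\rho$ and never expand its powers. The device is classical: a weighted maximum along the orbit turns an eventual contraction into a one-step contraction, as in the renorming of Rota and Strang [5]. The matrices $Q_j$ below and the optimized scheme are taken from [4]. The telescoping sum in Lemma 1 is the usual one for product measures, and a version of it also occurs in [4]. What we add is the use of one such maximum for each coordinate, which replaces all the estimates listed above.

The only inequality we need from the outset is a form of the triangle inequality:

$$\|\lambda A\|\le\|\lambda\|\,\max_x\sum_y|A(x,y)|.\tag{2}$$

In particular, transition matrices do not increase the norm.

## 2. An auxiliary functional

Let $Q_j$ be the matrix on $X_j$ all of whose rows equal $\pi_j$. Thus $\tilde Q_j$ resamples the $j$-th coordinate, and $\mu\tilde Q_1\cdots\tilde Q_d=\Pi$ for every distribution $\mu$ on $X$. Matrices acting on different coordinates commute. Since $P_j$ is stochastic and preserves $\pi_j$, we also have

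$$\tilde P_j\tilde Q_j=\tilde Q_j\tilde P_j=\tilde Q_j^2=\tilde Q_j.\tag{3}$$

For a distribution $\mu$ on $X$ define

$$\Phi_j(\mu):=\max_{0\le n<K_j}\ \mathrm e^{n/K_j}\,\|\mu\tilde P_j^n-\mu\tilde Q_j\|.$$

As a maximum of convex functions, $\Phi_j$ is convex. Two distributions are at distance at most $1$, so $\Phi_j\le\mathrm e$. Together these functionals dominate the distance to $\Pi$.

**Lemma 1.** *Every distribution $\mu$ on $X$ satisfies $\|\mu-\Pi\|\le\sum_{j=1}^d\Phi_j(\mu)$.*

*Proof.* We have the telescoping sum

$$\mu-\Pi=\sum_{j=1}^d(\mu-\mu\tilde Q_j)\,\tilde Q_{j+1}\cdots\tilde Q_d .$$

By (2), its $j$-th term has norm at most $\|\mu-\mu\tilde Q_j\|$. This is the term $n=0$ in $\Phi_j(\mu)$. □

Next we determine the effect of a single move.

**Lemma 2.** *Every distribution $\mu$ on $X$ satisfies*

$$\Phi_j(\mu\tilde P_i)\le\Phi_j(\mu)\quad(i\ne j),\qquad\Phi_j(\mu\tilde P_j)\le\mathrm e^{-1/K_j}\,\Phi_j(\mu).$$

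*Proof.* For $i\neq j$ the matrix $\tilde P_i$ commutes with $\tilde P_j$ and $\tilde Q_j$, so the first inequality follows from (2).

For the second, put $a_n:=\mathrm e^{n/K_j}\|\mu\tilde P_j^n-\mu\tilde Q_j\|$. By (3),

$$\mu\tilde P_j^{K_j}-\mu\tilde Q_j=(\mu-\mu\tilde Q_j)(\tilde P_j^{K_j}-\tilde Q_j).$$

Each row of $\tilde P_j^{K_j}-\tilde Q_j$ has absolute sum at most $2d_{K_j}(P_j)\le1/\mathrm e$. Hence (2) gives $a_{K_j}\le a_0$. Using $\tilde P_j\tilde Q_j=\tilde Q_j$, we conclude that

$$\Phi_j(\mu\tilde P_j)=\mathrm e^{-1/K_j}\max\{a_1,\dots,a_{K_j}\}\le\mathrm e^{-1/K_j}\max\{a_0,\dots,a_{K_j-1}\}=\mathrm e^{-1/K_j}\Phi_j(\mu).\qquad\square$$

## 3. Mixing under a given visiting scheme

Averaging Lemma 2 over the choice of the component gives the basic estimate.

**Proposition 1.** *For every visiting scheme $\rho$ and every $k\ge1$,*

$$d_k(P_\rho)\le\mathrm e\sum_{j=1}^d\exp\Big(-\frac{k\rho_j}{2K_j}\Big).$$

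*Proof.* By convexity, Lemma 2 and the inequality $1-\mathrm e^{-t}\ge t/2$ for $0\le t\le1$,

$$\Phi_j(\mu P_\rho)\le\big(1-\rho_j(1-\mathrm e^{-1/K_j})\big)\Phi_j(\mu)\le\mathrm e^{-\rho_j/(2K_j)}\,\Phi_j(\mu).\tag{4}$$

Iterate $k$ times, use $\Phi_j\le\mathrm e$, and apply Lemma 1 to $\mu P_\rho^k$. □

We now obtain (1). Its right-hand side is infinite if some $\rho_j$ vanishes, so only positive schemes need to be considered.

**Theorem 1.** *Let all $\rho_j$ be positive and put $M:=\max_jK_j/\rho_j$. Then*

$$K(P_\rho)\le\lceil2M(3+\log d)\rceil\le8M\big(1+\lfloor1+\log d\rfloor\big).$$

*Proof.* For $k=\lceil2M(3+\log d)\rceil$, each summand in Proposition 1 is at most $\mathrm e^{-3}/d$. Hence $d_k(P_\rho)\le\mathrm e^{-2}<\frac1{2\mathrm e}$. The second inequality holds because $M\ge1$ gives $k\le M(7+2\log d)$, while $\log d\le\lfloor1+\log d\rfloor$. □

This is (1) exactly as stated in [4]. The proof printed there works with $\log(8d)$ in place of $\log d$.

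## 4. Choosing the visiting scheme

Proposition 1 treats each component separately, so it also covers the optimized scheme of [4]. Let

$$\kappa:=\sum_{j=1}^dK_j,\qquad\sigma_j:=\frac{K_j}{\kappa},\qquad H(\sigma):=-\sum_{j=1}^d\sigma_j\log\sigma_j .$$

**Theorem 2.** *The numbers*

$$\bar\rho_j:=\frac{\sigma_j(3-\log\sigma_j)}{H(\sigma)+3},\qquad j=1,\dots,d,$$

*form a visiting scheme, and*

$$\inf_\rho K(P_\rho)\le K(P_{\bar\rho})\le\lceil2\kappa(H(\sigma)+3)\rceil .$$

*Proof.* The numerators are positive and add up to the denominator. For $k\ge2\kappa(H(\sigma)+3)$ we have $k\bar\rho_j/(2K_j)\ge3-\log\sigma_j$. Proposition 1 then gives $d_k(P_{\bar\rho})\le\mathrm e^{-2}\sum_j\sigma_j<\frac1{2\mathrm e}$. □

This implies the bound $\lfloor8\kappa(H(\sigma)+3)\rfloor+1$ of [4, Theorem 2].

## 5. Application: visiting schemes that vary in time

Since (4) concerns one step only, the scheme may change from step to step. Let $\rho^{(1)},\dots,\rho^{(k)}$ be visiting schemes fixed in advance. Applying (4) to each in turn, and then Lemma 1, we get for every initial distribution $\mu$

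$$\|\mu P_{\rho^{(1)}}\cdots P_{\rho^{(k)}}-\Pi\|\le\mathrm e\sum_{j=1}^d\exp\Big(-\frac1{2K_j}\sum_{t=1}^k\rho_j^{(t)}\Big).$$

Unit vectors are allowed as schemes. The same estimate therefore covers random visits, deterministic sweeps and any prescribed alternation between them.
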